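# A Short Proof of Decidability Transfer for Fusions of Local Abstract Description Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader, Lutz, Sturm, and Wolter showed that decidability passes from two local abstract description systems to their fusion. For reasoning with TBoxes, their proof matches two models point by point. For reasoning without TBoxes, they assume in addition that the systems have covering normal terms, and they use a recursion on alternation depth and a layered model construction.

We show that the point-by-point matching suffices in both cases, once the input has been prepared by a Boolean substitution taken from the combination procedure of Baader, Ghilardi, and Tinelli. This gives a short, self-contained proof of the transfer theorems for local systems, with the same complexity bounds. Covering normal terms are not needed.

## 1. Introduction

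A description logic (DL) builds concepts from concept names and roles by means of a fixed stock of constructors. A knowledge base consists of a TBox, which states inclusions between concepts, and an ABox, which states facts about named individuals. In the *fusion* of two DLs, the constructors of both may be nested freely, but each DL keeps its own roles. If one DL has existential restrictions on the role child and the other has number restrictions on the role owns, then $\exists\mathsf{child}.(\geq 3\,\mathsf{owns})$ is a concept of the fusion. One would like to reason about such concepts by calling the decision procedures of the two components.

For normal modal logics, this is possible by results of Kracht and Wolter (1991), Fine and Schurz (1996), and Wolter (1998). Baader, Lutz, Sturm, and Wolter (2002), cited below as BLSW, extended these results to *abstract description systems* (ADSs), which also cover ABoxes and non-normal constructors. They proved that decidability of each of the following problems transfers to the fusion:

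(i) consistency of ABoxes with TBoxes (their Theorem 17);

(ii) satisfiability of concepts with TBoxes (their Corollary 22);

(iii) consistency of ABoxes without TBoxes (their Theorem 29);

(iv) satisfiability of concepts without TBoxes (their Corollary 34).

All four results assume that the components are *local*, that is, that their model classes are closed under disjoint unions. Results (iii) and (iv) also assume *covering normal terms*, which are box-like operators that bound what each constructor can see.

Most of the work lies in (iii). Two component models can be merged if they realize the same types, and a TBox axiom can prescribe which types may occur. Without TBoxes, BLSW approximate this axiom up to a finite depth, using the covering normal terms. The models are then only partly correct, and have to be cut into layers and supplemented by further models. The list of types is found by a recursion on the alternation depth of the input.

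Here we translate the input so that the axiom becomes *valid* in both components. It can then be left out. The translation handles one subterm at a time. The component that owns the subterm determines which types are possible, and the other component receives a Boolean term that produces exactly these types. This device comes from the procedure of Baader, Ghilardi, and Tinelli (2006) for word problems in unions of equational theories. We give it a direct semantic proof (Lemma 12) and show that it reduces (iii) and (iv) to the easy merging argument for (i).

We obtain (i) and (ii) as Theorem 7, and (iii) and (iv) as Theorem 11, for all local ADSs. The simplification concerns (iii) and (iv). The merging argument is essentially the one BLSW use for (i), and we prove it in full. No result from the literature is used in the proofs.

## 2. Abstract description systems

We recall the framework of BLSW. Terms play the part of concepts, term assertions that of TBox axioms, and object assertions that of ABox assertions.

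**Definition 1 (Syntax).** A *language* $\mathcal L$ has countably infinite sets of set variables and of object variables, a countable set of binary relation symbols, and a countable set of function symbols with given arities. *Terms* are formed from set variables using $\neg,\wedge,\vee$ and the function symbols. A *term assertion* has the form $s\sqsubseteq t$. An *object assertion* has the form $a:t$ or $R(a,b)$. Here $s,t$ are terms, $a,b$ are object variables, and $R$ is a relation symbol.

We write $\top$ for $x_0\vee\neg x_0$ and $\bot$ for $x_0\wedge\neg x_0$, where $x_0$ is a fixed set variable. The empty conjunction is $\top$ and the empty disjunction is $\bot$. Languages are assumed to be given effectively.

**Definition 2 (Semantics).** An *abstract description model* (ADM) $\mathfrak W$ consists of a nonempty set $W$ of points, a function $f^{\mathfrak W}:(2^W)^m\to 2^W$ for each $m$-ary function symbol $f$, and a binary relation $R^{\mathfrak W}$ on $W$ for each relation symbol $R$. An *ADS* is a pair $S=(\mathcal L,\mathcal M)$, where $\mathcal M$ is an isomorphism-closed class of ADMs for $\mathcal L$.

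An *$S$-interpretation* $I$ is an ADM from $\mathcal M$ together with a subset $x^I\subseteq W$ for each set variable $x$ and an injective map $a\mapsto a^I$ from the object variables into $W$. The value $t^I\subseteq W$ of a term is obtained by reading $\neg,\wedge,\vee$ as complement, intersection, and union, and $f$ as $f^{\mathfrak W}$. The assertions $s\sqsubseteq t$, $a:t$, and $R(a,b)$ hold in $I$ iff $s^I\subseteq t^I$, $a^I\in t^I$, and $(a^I,b^I)\in R^{\mathfrak W}$, respectively.

**Definition 3 (Decision problems).** A set of assertions is *satisfiable* in $S$ iff it has a *model*, that is, an $S$-interpretation in which all its members hold. We ask whether a finite set $\Gamma$ is satisfiable, for four kinds of input:

- *relativized satisfiability*: $\Gamma$ is arbitrary;
- *relativized term satisfiability*: $\Gamma=\{a:t\}\cup T$, where $T$ consists of term assertions;
- *satisfiability*: $\Gamma$ consists of object assertions;
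- *term satisfiability*: $\Gamma=\{a:t\}$.

If the answer is positive in the second (fourth) case, we call $t$ *satisfiable relative to $T$* (*satisfiable*).

Thus $t$ is satisfiable relative to $T$ iff $t^I\neq\emptyset$ in some model $I$ of $T$. Indeed, composing the map on object variables with a transposition of $W$ moves $a$ to any desired point and changes the value of no term.

**Definition 4 (Locality).** Let $(\mathfrak W_\lambda)_{\lambda\in\Lambda}$ be a nonempty family of ADMs with pairwise disjoint domains $W_\lambda$. Its *disjoint union* $\mathfrak W$ has domain $\bigcup_\lambda W_\lambda$, relations $R^{\mathfrak W}=\bigcup_\lambda R^{\mathfrak W_\lambda}$, and functions
$$f^{\mathfrak W}(X_1,\dots,X_m)=\bigcup_\lambda f^{\mathfrak W_\lambda}(X_1\cap W_\lambda,\dots,X_m\cap W_\lambda).$$
The ADS $(\mathcal L,\mathcal M)$ is *local* iff every disjoint union of members of $\mathcal M$ lies in $\mathcal M$.

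In a local ADS, we can form the *sum* $I$ of a family of interpretations $I_\lambda$, one of which is distinguished. We make the domains disjoint by renaming points, take the disjoint union of the ADMs, and put $x^I=\bigcup_\lambda x^{I_\lambda}$. Object variables are interpreted as in the distinguished summand.

**Lemma 5.** *In a sum, $t^I\cap W_\lambda=t^{I_\lambda}$ for all terms $t$ and all $\lambda$. Hence $I$ satisfies every term assertion that holds in all summands, and every object assertion that holds in the distinguished summand.*

**Proof.** Use induction on $t$. Variables and Boolean operators are immediate. For function symbols, Definition 4 gives $f^{\mathfrak W}(X_1,\dots,X_m)\cap W_\lambda=f^{\mathfrak W_\lambda}(X_1\cap W_\lambda,\dots,X_m\cap W_\lambda)$. ❑

## 3. Fusions of abstract description systems

We now prove the two transfer theorems. Both are derived from one criterion, Theorem 10.

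**Definition 6 (Fusion).** Let $S_1=(\mathcal L_1,\mathcal M_1)$ and $S_2=(\mathcal L_2,\mathcal M_2)$ be ADSs that have the same variables and share no function or relation symbol. The language of the *fusion* $S_1\otimes S_2$ has the symbols of both. Its ADMs are those whose $\mathcal L_i$-reduct lies in $\mathcal M_i$ for $i=1,2$.

### 3.1 Relativized satisfiability

**Theorem 7.** *If relativized satisfiability is decidable in the local ADSs $S_1$ and $S_2$, then it is decidable in $S_1\otimes S_2$. The same holds for relativized term satisfiability.*

The plan is to represent the subterms of the input in each component, and to require that the two representations realize the same combinations of truth values.

Fix a finite set $\Gamma$ of assertions of the fusion, and let $obj(\Gamma)$ be the set of its object variables. List all subterms occurring in $\Gamma$ as $u=(u_1,\dots,u_n)$, without repetition and with each term placed after its proper subterms. Then
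$$u_k=h_k(u_{l_1},\dots,u_{l_m})\qquad\text{with } l_1,\dots,l_m<k,$$
where $h_k$ is a function symbol, a Boolean operator, or a set variable (with $m=0$). For a tuple $p$ of at least $k-1$ terms, put
$$h_k[p]:=h_k(p_{l_1},\dots,p_{l_m}).$$
We say that $S_2$ *owns* $k$ if $h_k$ is a function symbol of $\mathcal L_2$. Otherwise $S_1$ owns $k$.

Choose distinct set variables $y_1,\dots,y_n$ that differ from $x_0$ and do not occur in $\Gamma$. An interpretation $I$ of the fusion is *standard* iff $y_k^I=u_k^I$ for all $k$. Any model of $\Gamma$ can be made standard by changing the values of the $y_k$.

**Definition 8 (Images).** Let $i\in\{1,2\}$ and $r\le n$. An *$i$-image of length $r$* is a tuple $p=(p_1,\dots,p_r)$ of $\mathcal L_i$-terms such that, for all $k\le r$,

- (I1) $p_k=h_k[p]$ if $S_i$ owns $k$;
- (I2) $p_k^I=u_k^I$ in every standard interpretation $I$.

If no length is mentioned, it is $n$.

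For example, put $p_k:=h_k[p]$ if $S_i$ owns $k$, and $p_k:=y_k$ otherwise. Then (I2) follows by induction on $k$. We call this the *plain* $i$-image.

**Definition 9 (Types and guesses).** For a tuple $p$ of $r$ terms, a string $c\in\{0,1\}^r$, and a set $D\subseteq\{0,1\}^r$, put
$$c(p):=\bigwedge_{c_k=1}p_k\wedge\bigwedge_{c_k=0}\neg p_k,\qquad D(p):=\bigvee_{c\in D}c(p).$$
The *$p$-type* of a point $w$ of an interpretation $I$ is the unique $c$ with $w\in c(p)^I$.

A *guess* $(D,\tau)$ consists of a set $D\subseteq\{0,1\}^n$ and a string $\tau_a\in D$ for each $a\in obj(\Gamma)$, such that

- (G1) if $(u_k\sqsubseteq u_l)\in\Gamma$, then $c_k\le c_l$ for all $c\in D$;
- (G2) if $(a:u_k)\in\Gamma$, then $(\tau_a)_k=1$.

The following criterion is proved in the appendix. It holds for every choice of images, and Section 3.2 will exploit this freedom.

**Theorem 10.** *Let $S_1$ and $S_2$ be local, and let $p^i$ be an $i$-image for $i=1,2$. For a guess $(D,\tau)$, put*
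$$T_i:=\{\top\sqsubseteq D(p^i)\},$$
$$\Gamma_i^\tau:=\{a:\tau_a(p^i)\mid a\in obj(\Gamma)\}\cup\{R(a,b)\in\Gamma\mid R\text{ is a symbol of }\mathcal L_i\}.$$
*Then $\Gamma$ is satisfiable in $S_1\otimes S_2$ iff there is a guess such that, for $i=1,2$,*

*(a) $\Gamma_i^\tau\cup T_i$ is satisfiable in $S_i$, and*

*(b) for every $c\in D$, the term $c(p^i)$ is satisfiable in $S_i$ relative to $T_i$.*

**Proof of Theorem 7.** Take the plain images, and test (a) and (b) for each of the finitely many guesses. If $\Gamma$ consists of one assertion $a:t$ and some term assertions, then $\Gamma_i^\tau=\{a:\tau_a(p^i)\}$, so all tests are instances of relativized term satisfiability. ❑

### 3.2 Satisfiability

**Theorem 11.** *If satisfiability is decidable in the local ADSs $S_1$ and $S_2$, then it is decidable in $S_1\otimes S_2$. The same holds for term satisfiability.*

The component procedures no longer accept the sets $T_i$. We therefore look for images that make these sets redundant. For a tuple $p$ of $r$ terms of $\mathcal L_i$, let
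$$\mathrm{Typ}_i(p):=\{c\in\{0,1\}^r\mid c(p)\text{ is satisfiable in }S_i\}.$$
This set can be computed with $2^r$ term satisfiability tests.

**Lemma 12.** *Suppose that, in both $S_1$ and $S_2$, term satisfiability is decidable and $\top$ is satisfiable. Then one can compute from $\Gamma$ a 1-image $p^1$ and a 2-image $p^2$ with $\mathrm{Typ}_1(p^1)=\mathrm{Typ}_2(p^2)$.*

**Proof.** By induction on $k\le n$, we construct images of length $k$ that have the same set of types and contain no $y_l$ with $l>k$. For $k=0$, both sets consist of the empty string, since $\top$ is satisfiable.

Let $k\geq 1$, let $S_i$ own $k$, and let $S_j$ be the other component. Write $p$ for the $i$-image and $q$ for the $j$-image of length $k-1$. Put $p_k:=h_k[p]$, and compute
$$E_e:=\{c\in\{0,1\}^{k-1}\mid ce\in\mathrm{Typ}_i(p,p_k)\}\qquad(e=0,1).$$
Thus $E_e$ is the set of types that $S_i$ allows to be continued by the bit $e$, and
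$$E_0\cup E_1=\mathrm{Typ}_i(p)=\mathrm{Typ}_j(q).$$
Now define
$$q_k:=\neg E_0(q)\vee\bigl(y_k\wedge E_1(q)\bigr).$$
Consider a point of an $S_j$-interpretation. Let $c$ be its $q$-type, and let $e$ be the truth value of $y_k$ at this point. Since $c\in E_0\cup E_1$, the definition of $q_k$ gives:

$(*)$ If $c\in E_e$, then $q_k$ has truth value $e$ at the point. Otherwise $c\in E_{1-e}$, and $q_k$ has truth value $1-e$.

*The types agree.* By $(*)$, we have $\mathrm{Typ}_j(q,q_k)\subseteq\mathrm{Typ}_i(p,p_k)$. Conversely, let $ce\in\mathrm{Typ}_i(p,p_k)$. Then $c\in E_e\subseteq\mathrm{Typ}_j(q)$, so some point of some $S_j$-interpretation has $q$-type $c$. Since $y_k$ does not occur in $q$, we may give $y_k$ truth value $e$ at this point. By $(*)$, its $(q,q_k)$-type is then $ce$.

*The new tuples are images.* Condition (I1) and the restriction on variables hold by construction. For (I2), let $I$ be standard. We have $p_l^I=q_l^I=u_l^I$ for $l<k$, and hence $p_k^I=u_k^I=y_k^I$. Let $w$ be a point of $I$, and let $ce$ be its $(p,p_k)$-type. The $\mathcal L_i$-reduct of $I$ shows that $c\in E_e$. In the $\mathcal L_j$-reduct, $w$ has $q$-type $c$ and $y_k$ has truth value $e$ at $w$. By $(*)$, so has $q_k$. Hence $q_k^I=p_k^I=u_k^I$. ❑

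**Proof of Theorem 11.** If $\top$ is unsatisfiable in a component, then nothing is satisfiable in the fusion. Otherwise, given a finite set $\Gamma$ of object assertions, compute the images of Lemma 12 and their common set of types $D^*$. We claim that

> $\Gamma$ is satisfiable in $S_1\otimes S_2$ iff there is a guess $(D^*,\tau)$ such that $\Gamma_i^\tau$ is satisfiable in $S_i$ for $i=1,2$.

Suppose there is such a guess. By the definition of $D^*$, the assertion $\top\sqsubseteq D^*(p^i)$ holds in every $S_i$-interpretation, and $c(p^i)$ is satisfiable for every $c\in D^*$. So (a) and (b) hold, and $\Gamma$ is satisfiable by Theorem 10.

Conversely, let $\Gamma$ be satisfiable, and let $(D,\tau)$ be a guess provided by Theorem 10. By (b), $D\subseteq D^*$. Since (G1) is vacuous, $(D^*,\tau)$ is also a guess. By (a), both sets $\Gamma_i^\tau$ are satisfiable.

The claim reduces the problem to finitely many satisfiability tests in the components. For $\Gamma=\{a:t\}$, these are term satisfiability tests. ❑

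The two procedures also yield the upper bounds of BLSW (their Corollaries 21 and 33).

**Corollary 13.** *Let $S_1$ and $S_2$ be local, and consider any one of the four problems of Definition 3. If it is in ExpTime (PSpace) for both components, then it is in 2ExpTime (ExpSpace) for $S_1\otimes S_2$.*

**Proof.** Let $N$ be the size of $\Gamma$, so that $n\le N$. The plain images have polynomial size. Each of the $n$ steps in Lemma 12 makes at most $2^N$ tests and multiplies the maximal size of the terms by at most $2^{O(N)}$. In both procedures, every test therefore has size $2^{O(N^2)}$. There are at most $2^{2^N}\cdot 2^{N^2}$ guesses. They can be enumerated in exponential space, and each requires at most $2^{N+1}+2$ tests. Both bounds follow. ❑

## 4. Two examples

Neither of the following examples is needed for the proofs. The first shows Lemma 12 at work. The second shows that Theorem 11 has strictly weaker hypotheses than Theorem 29 of BLSW.

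### 4.1 A fusion of description logics

We vary an example of BLSW. Let $S_1$ provide existential restrictions on a role $R$, and let $S_2$ provide number restrictions on a role $Q$. Take $\Gamma=\{a:u_4\}$, where
$$u_1=(\geq 3\,Q),\qquad u_2=(\leq 1\,Q),\qquad u_3=u_1\wedge u_2,\qquad u_4=\exists R.u_3.$$
The plain 1-image represents $u_4$ by $\exists R.(y_1\wedge y_2)$. This term is satisfiable, and it takes a TBox to tell $S_1$ that $y_1$ and $y_2$ should be disjoint.

In Lemma 12, the system $S_2$ reports the types $00$, $01$, and $10$ for $(u_1,u_2)$. Up to Boolean equivalence, $S_1$ receives $p^1_1=y_1$ and $p^1_2=y_2\wedge\neg y_1$. Disjointness is now built into the terms, and $p^1_4$ is equivalent to $\exists R.\bot$. No string in $D^*$ ends in 1, so (G2) cannot be met and $\Gamma$ is rejected.

### 4.2 A system without covering normal terms

For a term $t(x)$ in one variable and a given ADM, write $t(X)$ for its value when $x$ denotes $X$. BLSW call $t$ a *covering normal term* for a unary symbol $f$ iff, in every ADM of the system and for all sets $X,Y,Z$ of points,

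- $t(W)=W$ and $t(X\cap Y)=t(X)\cap t(Y)$, and
- $X\cap Y=X\cap Z$ implies $t(X)\cap f(Y)=t(X)\cap f(Z)$.

Let $S_{\mathrm{maj}}$ have one unary function symbol $f$ and no relation symbols. Its ADMs are given by the partitions of a nonempty set into blocks of three points. The set $f(X)$ is the union of the blocks that have at least two points in $X$.

**Proposition 14.** *The ADS $S_{\mathrm{maj}}$ is local and has a decidable satisfiability problem, but $f$ has no covering normal term.*

**Proof.** Locality is clear. Terms are evaluated block by block, and different objects can be placed in different blocks. So a set of object assertions is satisfiable iff, for each object, the conjunction of its terms can be made true at a point of a single block. This is a finite check.

Suppose that $t$ is a covering normal term for $f$. Take an infinite ADM with a block $\{w_1,w_2,w_3\}$. Induction on terms $s(x)$ shows that $s(W)\in\{\emptyset,W\}$ and that, for each point $v$, the sets $s(W\setminus\{v\})$ and $s(W)$ differ at most in $v$. With $X:=W\setminus\{w_2,w_3\}$, we obtain
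$$w_1\in t(W\setminus\{w_2\})\cap t(W\setminus\{w_3\})=t(X).$$
Since $X\cap W=X\cap X$, we must have $t(X)\cap f(W)=t(X)\cap f(X)$. But $w_1\in f(W)$ and $w_1\notin f(X)$. ❑

## 5. Conclusion

The two ingredients of the proof have different origins. Merging two large models along a type-preserving bijection is the method of Theorem 20 of BLSW, with algebraic predecessors in the work of Thomason (1980) and Wolter (1998). The term $q_k$ in Lemma 12 is the classical general solution of a Boolean equation in one unknown, which goes back to Boole and Schröder (see Brown, 1990).

The idea of passing such solutions between the components, one subterm at a time, is due to Baader, Ghilardi, and Tinelli (2006), whose work is the closest to the present paper. Lemma 12 should be regarded as a semantic form of the Boolean case of their procedure. They already dispense with normality for fusions of classical modal logics. Their theorem, however, concerns derivability in a union of equational theories. It involves neither object assertions nor prescribed classes of ADMs, and so it does not directly give Theorem 11.

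What is added here is the observation that the two ingredients fit together. Equality of the two sets of types is just what the bijection requires, and named objects only prescribe finitely many of its values. Compared with BLSW, this removes covering normal terms, both depth measures, the recursive calls to the fusion, and the layered model construction. Compared with Baader, Ghilardi, and Tinelli, it replaces the general theory of equational combination by the truth table $(*)$ and one bijection.

Other work allows the components to share more than the Boolean operators. Ghilardi and Santocanale (2003) treat a shared universal modality and shared nominals by model-theoretic means. Kontchakov, Shkatov, and Wolter (2026) treat one-variable first-order modal logics, where local consequence again requires a more elaborate construction than global consequence. We make no claim about these settings, or about non-local ADSs.

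## Appendix A. Proof of Theorem 10

Suppose first that $\Gamma$ is satisfiable, and let $I$ be a standard model of $\Gamma$. Let $D$ be the set of $u$-types of points of $I$, and let $\tau_a$ be the $u$-type of $a^I$. Since $I$ is a model of $\Gamma$, this is a guess. By (I2), the $p^i$-type of each point equals its $u$-type. Hence the $\mathcal L_i$-reduct of $I$ is a model of $\Gamma_i^\tau\cup T_i$ in which $c(p^i)$ is nonempty for every $c\in D$. This gives (a) and (b).

Conversely, let $(D,\tau)$ be a guess that satisfies (a) and (b).

*Equalizing cardinalities.* For $i=1,2$, choose an $S_i$-interpretation that witnesses (a) and, for each $c\in D$, one that witnesses (b). Let $\kappa$ be an infinite cardinal that bounds the sizes of all these interpretations. Let $J_i$ be the sum of $\kappa$ copies of each interpretation chosen for $S_i$, with a copy of the witness for (a) distinguished.

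By Lemma 5, $J_i$ is a model of $\Gamma_i^\tau\cup T_i$, and every point keeps the $p^i$-type it has in its summand. So all $p^i$-types in $J_i$ lie in $D$, and each $c\in D$ is the type of at least $\kappa$ points. Since $J_i$ has at most $\kappa\cdot\kappa=\kappa$ points, the sets $c(p^i)^{J_i}$ with $c\in D$ partition its domain into classes of size exactly $\kappa$.

*Matching points.* Let $c\in D$. The pairs $(a^{J_2},a^{J_1})$ with $a\in obj(\Gamma)$ and $\tau_a=c$ form a finite partial injection from $c(p^2)^{J_2}$ to $c(p^1)^{J_1}$, because object variables are interpreted injectively. Both sets have the same infinite size, so this injection extends to a bijection between them. The union of these bijections over $c\in D$ is a bijection between the two domains.

Rename the points of $J_2$ along this bijection, which is permitted because $\mathcal M_2$ is closed under isomorphism. Now $J_1$ and $J_2$ have the same domain and agree on $obj(\Gamma)$. They also give each point the same type, so we can put
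$$Z_k:=(p^1_k)^{J_1}=(p^2_k)^{J_2}\qquad(1\le k\le n).$$

*Checking the assertions.* Let $I$ be the expansion of $J_1$ by the functions and relations of $J_2$. This is an interpretation of $S_1\otimes S_2$. We show $u_k^I=Z_k$ by induction on $k$. Let $u_k=h_k(u_{l_1},\dots,u_{l_m})$, and let $S_i$ own $k$. Then $h_k$ has the same meaning in $I$ as in $J_i$. This includes the case of a set variable, in which $i=1$. The induction hypothesis and (I1) give
$$u_k^I=h_k^{J_i}(Z_{l_1},\dots,Z_{l_m})=(h_k[p^i])^{J_i}=(p^i_k)^{J_i}=Z_k.$$

Consequently, the $u$-type of every point of $I$ lies in $D$, and $a^I$ has $u$-type $\tau_a$ for each $a\in obj(\Gamma)$. The term assertions of $\Gamma$ therefore hold by (G1), and its assertions $a:u_k$ hold by (G2). Each assertion $R(a,b)$ of $\Gamma$ belongs to $\Gamma_1^\tau$ or $\Gamma_2^\tau$, so it holds in the corresponding $J_i$ and hence in $I$. Thus $I$ is a model of $\Gamma$. ❑
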